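# Limits of Local Taxation for Base Station Association in Multi-Antenna Downlink Networks with Linear Precoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much throughput is lost when users choose their base stations (BSs) selfishly under locally computed taxes. For single-antenna OFDMA networks, Hong and Garcia showed that per-BS Vickrey–Clarke–Groves (VCG) taxes keep the price of anarchy at most 2, and they left the multi-antenna case open. We treat BSs with $n\ge2$ antennas that operate on disjoint bands and serve single-antenna users by sum-rate optimal linear precoding. The price of anarchy of the VCG taxes then lies between $n/2+1$ and $n/2+H_n+8$, where $H_n=\sum_{l=1}^n1/l$. Next we allow any anonymous tax rule that uses only the BS's own channel information, leaves users a nonnegative utility, and gives zero utility to a user with a zero channel. Every such rule has price of anarchy at least $H_n-1$, and one of them achieves $H_n+7$. The best possible value in this class is therefore $\ln n+O(1)$, while the only rule in the class that is truthful within each cell is VCG. The lower bounds are approached at high SNR. The upper bounds hold for all channels.

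**Index Terms:** Base Station Association, Linear Precoding, Mechanism Design, Nash Equilibrium, Price of Anarchy, Lower Bounds

## I. Introduction

This paper concerns a downlink network in which several base stations (BSs) use disjoint frequency bands and each user picks one of them. Every BS maximizes the sum rate of its own users and charges them a tax computed from its own channel information. The users move until none of them can raise its rate minus its tax. The worst-case ratio of the optimal throughput to the throughput of such a Nash equilibrium (NE) is the *price of anarchy* (PoA).

Hong and Garcia [1] proposed this architecture with a VCG mechanism in each cell. For single-antenna BSs they proved that the optimal throughput of a cell is a submodular function of its set of users, and deduced that the PoA is at most 2. They named the extension to MIMO networks as future work. In practice, multi-antenna BSs separate their users by linear precoding, and three questions arise.

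1) Does the factor 2 survive? If not, how does the loss grow with the number of antennas?

2) Can a different local tax restore a constant factor?

3) How much efficiency must be given up to keep the reports within each cell truthful?

We answer them for single-antenna users and BSs that use sum-rate optimal linear precoders.

### A. Literature Review

The bound in [1] is an application of Vetta's theorem on valid utility games [2], which requires submodularity. Submodularity of water-filling was also used in [3] to obtain a 2-competitive online association algorithm. For multi-antenna networks, reference [4] gives an uplink game whose equilibria are stationary points of the system utility, and [5] gives pricing algorithms for association and beamforming. Reference [6] studies user-centric association in the massive MIMO regime. We know of no earlier worst-case analysis of the game of [1] with multi-antenna BSs.

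For a fixed full-rank channel, linear precoding loses only a constant rate offset against dirty paper coding at high SNR [7]. Li, Yang and Shamai [8] showed that the loss is unbounded for two users whose channels become parallel as the SNR grows. Our example for the VCG taxes starts from this two-user effect, and uses it to keep out each member of a group that would be valuable as a whole. In our lower bounds, both the equilibrium and the optimum use linear precoding.

Paccagnan, Chandan and Marden [9] characterize the best local utilities when the welfare of a resource depends only on the number of its users. Here it depends on the geometry of their channels. Our upper bounds follow Roughgarden's smoothness method [10] and use Nikolov's sampling argument for determinants [11]. Our lower bound for general taxes compares a coordinated choice of users with an independent one, as in the correlation gap of [12]. It is realized by a product construction in the spirit of Feige's partition systems [13].

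### B. Contributions

Let each BS have $n\ge 2$ antennas. A *local rule* is an anonymous tax rule based on the BS's own channel information, under which utilities are nonnegative and vanish for a zero channel (Definition 1).

- The PoA of the per-BS VCG taxes is $n/2+O(\log n)$, and it exceeds 2 already for $n=2$. The lower bound needs only two BSs with one channel each.

- Every local rule has PoA at least $H_n-1$. The same networks and the same equilibria work for all rules at once.

- Taxes computed from the dirty paper capacity, which the BS never has to achieve, give a PoA of at most $H_n+7$. They are not strategy-proof. Among local rules, requiring truthfulness within each cell raises the best PoA from $\ln n+O(1)$ to $n/2+O(\log n)$.

Section II sets up the model. Section III treats the VCG taxes and Section IV treats general local rules. Section V discusses the scope of the results, and Section VI concludes. Three lemmas are proved in the Appendix.

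*Notations*: Logarithms are natural and $e$ is their base. We write $\mathbf h^\dagger$ for the conjugate transpose and $\mathbf e_l$ for the $l$th unit vector. The profile $[w,\mathbf a_{-i}]$ is $\mathbf a$ with its $i$th entry set to $w$. We abbreviate $\mathcal S\cup\{i\}$ and $\mathcal S\setminus\{i\}$ to $\mathcal S\cup i$ and $\mathcal S\setminus i$.

## II. System Model and Problem Formulation

### A. The Per-BS Problem

There are finitely many single-antenna users and finitely many BSs with $n$ antennas each. BS $w$ operates on a finite set $\mathcal K_w$ of channels of unit bandwidth, and these sets are disjoint. User $i$ has channel vector $\mathbf h_i^k\in\mathbb C^n$ on channel $k$, and we write $\mathbf h_{i,w}=(\mathbf h_i^k)_{k\in\mathcal K_w}$. Noise powers and power budgets are normalized to 1.

When BS $w$ serves a set $\mathcal S$ with beamformers $\mathbf b_i^k\in\mathbb C^n$, user $i\in\mathcal S$ obtains the rate

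$$r_i=\sum_{k\in\mathcal K_w}\log\left(1+\frac{|\mathbf h_i^{k\dagger}\mathbf b_i^k|^2}{1+\sum_{j\in\mathcal S\setminus i}|\mathbf h_i^{k\dagger}\mathbf b_j^k|^2}\right).\tag{1}$$

The BS solves

$$R_w(\mathcal S)\triangleq\max\Big\{\sum_{i\in\mathcal S}r_i\ :\ \sum_{i,k}\|\mathbf b_i^k\|^2\le1\Big\}.$$

For $n=1$ this is the optimal value of the channel assignment and power allocation problem of [1]. The function $R_w$ is monotone. Deleting some users' beams can only raise the rates of the others. Hence $R_w$ is subadditive, and at an optimal solution

$$R_w(\mathcal S)-R_w(\mathcal S\setminus i)\le r_i.\tag{2}$$

An association profile $\mathbf a$ assigns each user to one BS, and $\mathcal N_w(\mathbf a)$ is the set assigned to $w$. The system throughput is $R(\mathbf a)=\sum_wR_w(\mathcal N_w(\mathbf a))$, and $\mathrm{OPT}=\max_{\mathbf a}R(\mathbf a)$.

### B. Local Rules and the Association Game

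Let $u_w(i,\mathcal S)$ be the rate minus the tax of user $i\in\mathcal S$ when $\mathcal S$ is the set of users at BS $w$. We specify a tax rule through this net utility.

**Definition 1.** A tax rule is *local* if

$$u_w(i,\mathcal S)=u\big(\mathbf h_{i,w};\ \{\mathbf h_{j,w}\}_{j\in\mathcal S\setminus i};\ \{\mathbf h_{j,w}\}_{j\notin\mathcal S}\big),$$

where the last two arguments are multisets, $u\ge0$, and $u=0$ whenever $\mathbf h_{i,w}=\mathbf 0$.

As in [1], a BS may thus use its channels to all users, including those associated elsewhere. It may not use the names of users or BSs. We assume no continuity, budget balance or computational efficiency. The VCG taxes of [1] give the local rule

$$u_w^{\rm VCG}(i,\mathcal S)=R_w(\mathcal S)-R_w(\mathcal S\setminus i).$$

In the association game, user $i$ receives $U_i(\mathbf a)=u_w(i,\mathcal N_w(\mathbf a))$, where $w=\mathbf a[i]$. A pure NE satisfies $U_i(\mathbf a)\ge U_i([w,\mathbf a_{-i}])$ for all $i$ and $w$. It is *strict* if the inequality is strict for all $w\neq\mathbf a[i]$. We define $\mathrm{PoA}_n(u)$ as the supremum of $\mathrm{OPT}/R(\mathbf a)$ over all $n$-antenna networks with $\mathrm{OPT}>0$ and all their pure NEs.

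Our upper bounds use the following standard argument [10].

**Lemma 1.** *Let $u$ be a local rule and let $\mu,\nu\ge 0$. Suppose that for every BS $w$ and all sets of users $\mathcal S,\mathcal O$,*

$$\sum_{i\in\mathcal S}u_w(i,\mathcal S)\le R_w(\mathcal S),\qquad R_w(\mathcal O)\le\nu R_w(\mathcal S)+\mu\sum_{i\in\mathcal O\setminus\mathcal S}u_w(i,\mathcal S\cup i).\tag{3}$$

*Then every pure or mixed NE satisfies $\mathrm{OPT}\le(\mu+\nu)\,\mathbb E R(\mathbf a)$.*

*Proof:* Let $\mathbf o$ be an optimal profile. Sum the second inequality over $w$, with $\mathcal S=\mathcal N_w(\mathbf a)$ and $\mathcal O=\mathcal N_w(\mathbf o)$. Since $u\ge0$, this gives $\mathrm{OPT}\le\nu R(\mathbf a)+\mu\sum_iU_i([\mathbf o[i],\mathbf a_{-i}])$. At an NE, the expectation of the last sum is at most $\mathbb E\sum_iU_i(\mathbf a)\le\mathbb ER(\mathbf a)$. ∎

### C. The Dual Uplink

Fix a BS $w$. A *stream* $x=(i,k,p)$ consists of a user, a channel $k\in\mathcal K_w$ and a power $p\ge0$. Its vector is $\mathbf v_x=\sqrt p\,\mathbf h_i^k$.

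For a finite list $X$ of streams, $P(X)$ is the total power, $X^k$ is the sublist on channel $k$, and $\mathbf A_X^k=\sum_{x\in X^k}\mathbf v_x\mathbf v_x^\dagger$. We write $X+Y$ for concatenation, $X-x$ for deletion, and $tX$ for the list with all powers multiplied by $t$. Define

$$F(X)=\sum_k\log\det(\mathbf I+\mathbf A_X^k),\qquad D(X)=\sum_k\operatorname{tr}\big[\mathbf A_X^k(\mathbf I+\mathbf A_X^k)^{-1}\big].$$

The uplink rate of a stream $x\in X^k$ under the best linear (MMSE) receiver is

$$r_x(X)=\log\big(1+\mathbf v_x^\dagger(\mathbf I+\mathbf A^k_{X-x})^{-1}\mathbf v_x\big)=F(X)-F(X-x).\tag{4}$$

Put $L(X)=\sum_{x\in X}r_x(X)$. Each of $F$, $D$ and $L$ is a sum over channels.

We use uplink–downlink duality [14], [15]. On one channel, a tuple of SINR targets can be met by downlink beamformers with a given total power if and only if it can be met in the uplink by linear receivers, with the same channel vectors, unit noise and the same total power.

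Call $X$ *feasible for $\mathcal S$* if all its users lie in $\mathcal S$ and $P(X)\le1$. Duality gives the first formula below, and the second is a definition:

$$R_w(\mathcal S)=\max_{X\text{ feasible for }\mathcal S}L(X),\qquad C_w(\mathcal S)\triangleq\max_{X\text{ feasible for }\mathcal S}F(X).\tag{5}$$

Duality itself concerns lists with one stream per user and channel. Part (b) of the next lemma shows that allowing more changes neither maximum. The quantity $C_w(\mathcal S)$ is the sum capacity, which is attained by dirty paper coding [14].

**Lemma 2.** *The following hold for all lists.*

*(a) The increment $F(X+Y)-F(X)$ is nonnegative, and it does not increase when streams or power are added to $X$. In particular, $L(X)\le F(X)$ and*
$$F\Big(X+\sum_iY_i\Big)-F(X)\le\sum_i\big[F(X+Y_i)-F(X)\big].$$

*(b) Merging two streams of the same user and channel, by adding their powers, preserves $F$ and does not decrease $L$.*

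*(c) For $0\le t\le1$, we have $tL(X)\le L(tX)\le L(X)$ and $F(tX)\ge tF(X)$.*

*(d) For $t\ge1$, we have $F(tX)\le F(X)+(t-1)D(X)$. For $0\le s\le\frac12$, we have $F((1-s)X)\ge F(X)-2sD(X)$.*

*(e) We have $D(X)\le L(X)$ and $0\le D(X+Y)-D(X)\le F(X+Y)-F(X)$.*

The next lemma makes our bounds independent of the number of users. We have not optimized its constants.

**Lemma 3.** *(a) For every list $X$ there is a list $Y$ that uses only users of $X$, has at most $n$ streams on each channel, and satisfies $P(Y)\le eP(X)$ and $F(Y)\ge F(X)$.*

*(b) For every set $\mathcal S$, we have $R_w(\mathcal S)\le C_w(\mathcal S)\le(H_n+e-1)R_w(\mathcal S)$.*

Both proofs are in the Appendix.

## III. Efficiency of the Per-BS VCG Taxes

### A. An Inefficient Equilibrium

A user that is alone at a BS can keep out every user whose channel is nearly parallel to its own. The next lemma makes this exact at finite SNR.

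**Lemma 4.** *Let $n\ge2$, $\rho\ge9$ and $0<\eta<1$. Let $\mathbf g_0,\dots,\mathbf g_n\in\mathbb C^n$ satisfy*

$$\|\mathbf g_i\|^2=\rho,\qquad \epsilon_i\triangleq1-|\mathbf g_0^\dagger\mathbf g_i|^2/\rho^2\le\rho^{-1/2}.$$

*Consider users $0,\dots,n$ and two BSs with one channel each. At BS 1, user $i$ has channel $\mathbf g_i$. At BS 2, user $0$ has channel $\sqrt{\rho-\eta}\,\mathbf e_1$ and user $i\ge1$ has channel $\sqrt\eta\,\mathbf e_i$. The profile $\mathbf a$ that places user $0$ at BS 1 and all others at BS 2 is a strict NE under the VCG taxes, and*

$$\frac{\mathrm{OPT}}{R(\mathbf a)}\ge\frac{R_1(\{1,\dots,n\})+\log(1+\rho-\eta)}{\log(1+\rho)+\eta}.\tag{6}$$

*Proof:* We first show that $R_1(\{0,i\})=\log(1+\rho)$ for $i\ge1$. Give the two users uplink powers $s/\rho$ and $t/\rho$. By Lemma 2(c) we may assume $s+t=\rho$. By (4), their sum rate is

$$\log\frac{(1+s+t+\epsilon_ist)^2}{(1+s)(1+t)}=\log\frac{(1+\rho)^2+st\,[\,2\epsilon_i(1+\rho)+\epsilon_i^2st\,]}{1+\rho+st}.$$

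We have $2\epsilon_i\le2/3$ and $\epsilon_i^2st\le\rho/4$, so the bracket is at most $1+\rho$. The sum rate is therefore at most $\log(1+\rho)$, which user 0 attains alone.

Hence a user $i\ge1$ would have utility 0 at BS 1. At BS 2, any $m$ of the users $1,\dots,n$ have throughput $m\log(1+\eta/m)$. This is strictly increasing in $m$, so their current utilities are positive. User 0 has utility $\log(1+\rho)$, and by (2) it would have at most $\log(1+\rho-\eta)$ at BS 2. Thus $\mathbf a$ is a strict NE.

Finally, $R(\mathbf a)\le\log(1+\rho)+\eta$, and moving every user to the other BS yields the numerator of (6). ∎

**Example 1.** Let $n=2$ and $\rho=9$, an SNR below 10 dB. Take $\mathbf g_0=(3,0)$, $\mathbf g_1=(\sqrt6,\sqrt3)$ and $\mathbf g_2=(\sqrt6,-\sqrt3)$, so that $\epsilon_1=\epsilon_2=1/3$. Giving users 1 and 2 uplink power $1/2$ each yields $\mathbf I+\mathbf A=\operatorname{diag}(7,4)$. Therefore

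$$R_1(\{1,2\})\ge2\log(28/5.5)\approx3.25,$$

whereas $R_1(\{0\})=R_1(\{0,1\})=R_1(\{0,2\})=\log10\approx2.30$. Neither user adds anything to user 0, but the two together do, so $R_1$ is not submodular. For small $\eta$, the ratio (6) exceeds $2.4$. ∎

### B. The Price of Anarchy

The upper bound rests on the following fact. A new stream can always be admitted at its full rate if the BS gives up half of the throughput on that channel.

**Lemma 5.** *Let a list $X$ and a further stream $y$ all lie on one channel. There is a sublist $Z$ of $X$ such that*

$$L(Z+y)\ge F(X+y)-F(X)+\tfrac12L(X).$$

*Proof:* Write $\phi(Z)=F(Z+y)-F(Z)$. Choose the sublist $Z$ that maximizes

$$\Psi(Z)=\phi(Z)+\tfrac12\sum_{x\in Z}r_x(X).$$

For $x\in Z$, the inequality $\Psi(Z-x)\le\Psi(Z)$ gives $\phi(Z)-\phi(Z-x)\ge-\frac12r_x(X)$. By Lemma 2(a), $r_x(Z)\ge r_x(X)$. Hence

$$r_x(Z+y)=r_x(Z)+\phi(Z)-\phi(Z-x)\ge\tfrac12r_x(X).$$

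The rate of $y$ in $Z+y$ is $\phi(Z)$. Summing the rates gives $L(Z+y)\ge\Psi(Z)\ge\Psi(X)$, which is the claim. ∎

**Theorem 1.** *For every $n\ge2$,*

$$\frac n2+1\ \le\ \mathrm{PoA}_n(u^{\rm VCG})\ \le\ \frac n2+H_n+8.$$

*The lower bound is approached by strict NEs of networks with $n+1$ users and two single-channel BSs.*

*Proof:* **Step 1) The lower bound.** Let $\rho\ge9$ and $\delta=\frac12\rho^{-1/2}$. Choose $\mathbf G=[\mathbf g_1,\dots,\mathbf g_n]$ with

$$\mathbf G^\dagger\mathbf G=\rho\big((1-\delta)\mathbf 1\mathbf 1^\dagger+\delta\mathbf I\big),$$

and let $\mathbf g_0=\mathbf g_1$. Then $\epsilon_i\le1-(1-\delta)^2\le\rho^{-1/2}$, so Lemma 4 applies.

Since $\mathbf G^\dagger\mathbf G\succeq\rho\delta\mathbf I$, each column of $\sqrt{\rho\delta/n}\,(\mathbf G^\dagger)^{-1}$ has squared norm at most $1/n$. These columns are therefore feasible beamformers for users $1,\dots,n$, and they cause no interference. Thus

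$$R_1(\{1,\dots,n\})\ge n\log\Big(1+\frac{\sqrt\rho}{2n}\Big).\tag{7}$$

Substituting in (6) and letting $\rho\to\infty$ gives $n/2+1$.

**Step 2) Admitting one user.** For the upper bound, fix a BS $w$ and sets $\mathcal S,\mathcal O$. Put $V=R_w(\mathcal S)$ and $\Delta_i=R_w(\mathcal S\cup i)-V$. Note that $\Delta_i=0$ for $i\in\mathcal S$. Let $X$ be feasible for $\mathcal S$ with $L(X)=V$.

Apply Lemma 3(a) to a list attaining $C_w(\mathcal O)$, and merge repeated streams. The resulting list $Y$ has $F(Y)\ge R_w(\mathcal O)$ and $P(Y)\le e$. On each channel it has at most $n$ streams, and at most one for each user.

Let $Y_i$ consist of the streams of user $i$ in $Y$. Let $P_i$ be their total power and $\mathcal K(i)$ the set of their channels. We claim that

$$F(X+Y_i)-F(X)\le e\Delta_i+P_iV+\frac12\sum_{k\in\mathcal K(i)}L(X^k).\tag{8}$$

Suppose first that $P_i\le1$, and let $\tilde X=(1-P_i)X$. On each channel $k\in\mathcal K(i)$, use Lemma 5 to admit the stream of $Y_i$ into $\tilde X^k$. On the other channels keep $\tilde X^k$. The result is feasible for $\mathcal S\cup i$, so

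$$\begin{aligned}V+\Delta_i&\ge L(\tilde X)-\frac12\sum_{k\in\mathcal K(i)}L(\tilde X^k)+F(\tilde X+Y_i)-F(\tilde X)\\&\ge(1-P_i)V-\frac12\sum_{k\in\mathcal K(i)}L(X^k)+F(X+Y_i)-F(X).\end{aligned}$$

The second line uses Lemma 2(a) and (c). Since $\Delta_i\ge0$, this implies (8).

Suppose now that $1<P_i\le e$. The list $P_i^{-1}Y_i$ is feasible for $\mathcal S\cup i$. It has at most one stream per channel, so $F$ and $L$ agree on it. By Lemma 2(a) and (c),

$$F(X+Y_i)-F(X)\le F(Y_i)\le P_iF(P_i^{-1}Y_i)\le P_i(V+\Delta_i),$$

and (8) follows again.

**Step 3) Summing over users.** Each channel belongs to at most $n$ of the sets $\mathcal K(i)$. Lemma 2(a) and (8) give

$$R_w(\mathcal O)\le F(X+Y)\le F(X)+e\sum_{i\in\mathcal O\setminus\mathcal S}\Delta_i+eV+\frac n2V.$$

By Lemma 3(b), $F(X)\le(H_n+e-1)V$. So the second condition in (3) holds with $\mu=e$ and $\nu=n/2+H_n+2e-1$. The first condition follows from (2). Since $3e-1<8$, Lemma 1 completes the proof. ∎

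### C. Consequence for Strategy-Proof Rules

Suppose that each BS selects sum-rate optimal beamformers and computes the taxes from the *reported* channels. As in [1], a user's actual rate is (1) evaluated at its true channel. Call a rule *truthful within each cell* if, for every fixed association, a truthful report maximizes each user's rate minus tax whatever the others report. The classical uniqueness argument for Groves taxes [16] applies here.

**Corollary 1.** *A local rule that is truthful within each cell equals $u^{\rm VCG}$. For $n\ge2$, its PoA is therefore at least $n/2+1$.*

*Proof:* We use the envelope theorem [17, Theorem 2]. If $\psi(t,s)$ is differentiable in $t\in[0,1]$ with a uniformly bounded derivative, and $s=t$ maximizes $\psi(t,\cdot)$ for every $t$, then $\psi(1,1)-\psi(0,0)=\int_0^1\partial_1\psi(t,t)\,dt$.

Fix $i\in\mathcal S$ and the reports of the other users. Let $f(t,s)$ be the rate of user $i$ when its channel is $t\mathbf h_{i,w}$ and it reports $s\mathbf h_{i,w}$, where $s,t\in[0,1]$. By (1) and the power constraint, $\partial_1f$ is bounded. Let $T(s)$ be its tax, and let $Q(s)$ be the total rate of $\mathcal S\setminus i$ at their reported channels.

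The choice $s=t$ maximizes $f(t,s)-T(s)$ by truthfulness. It also maximizes $f(t,s)+Q(s)$, because the beamformers are optimal. The two functions have the same derivative in $t$, so their maxima change by the same amount between $t=0$ and $t=1$. The first maximum goes from $0$ to $u_w(i,\mathcal S)$. The second goes from $R_w(\mathcal S\setminus i)$ to $R_w(\mathcal S)$. ∎

## IV. Efficiency of the Best Local Taxes

### A. A Lower Bound for All Local Rules

We construct classes of channel vectors such that a BS does well with a whole class, but poorly with users from different classes.

Fix $n\ge2$ and an integer $q\ge n$. A *label* is a pair $(c,l)$, with *class* $c\in\{1,\dots,q\}$ and $l\in\{2,\dots,n\}$. Let $\Gamma$ be the set of labels. For $\rho\ge1$ define

$$\mathbf z_{c,l}=(1,c,c^2,\dots,c^{n-1})^{\mathsf T}+\delta\mathbf e_l,\qquad\boldsymbol\Lambda=\operatorname{diag}\big(\rho^{1/2},\rho^{1/4},\dots,\rho^{1/(2n)}\big),\qquad\mathbf h_{c,l}=\boldsymbol\Lambda\mathbf z_{c,l}.$$

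Thus the $l$th diagonal entry of $\boldsymbol\Lambda$ is $\rho^{1/(2l)}$. We choose $\delta>0$, independent of $\rho$, so that the following property holds.

**(GP)** For every $t\le n$, any $t$ vectors $\mathbf z_{c,l}$ from distinct classes have linearly independent restrictions to the first $t$ coordinates.

Every sufficiently small $\delta$ works, because at $\delta=0$ the finitely many determinants involved are nonzero Vandermonde determinants.

For $\mathcal S\subseteq\Gamma$, let $R_0(\mathcal S)$ be the throughput of a single-channel BS whose users have the channels $\{\mathbf h_\gamma\}_{\gamma\in\mathcal S}$. Below, the $O(1)$ terms may depend on $n$, $q$ and $\delta$, but not on $\rho$.

**Lemma 6.** *(a) If $\mathcal S$ is a whole class, then $R_0(\mathcal S)\ge(H_n-1)\log\rho-O(1)$.*

*(b) If $\mathcal S$ has at most one label from each class, then $R_0(\mathcal S)\le\log\rho+O(1)$.*

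*(c) Every $\mathcal S$ satisfies $R_0(\mathcal S)\le n\log\rho+O(1)$.*

The members of a class differ in separate coordinates, so member $l$ can be served without interference at rate about $\frac1l\log\rho$. In contrast, $t$ users from distinct classes that are served together each get at most about $\frac1t\log\rho$. The Appendix gives the proof.

**Theorem 2.** *For every $n\ge2$ and $\varepsilon>0$, there are a network of single-channel BSs and a profile $\mathbf a$ such that $\mathbf a$ is a pure NE under every local rule, and*

$$\mathrm{OPT}\ge(H_n-1-\varepsilon)R(\mathbf a).$$

*Hence $\mathrm{PoA}_n(u)\ge H_n-1$ for every local rule $u$.*

*Proof:* **Step 1) The network.** Place a BS at every point $\mathbf x$ of the grid $\mathbb Z_q^\Gamma$, and let $W=q^{|\Gamma|}$ be the number of BSs. A *line with label $\gamma$* is a set of $q$ points obtained by fixing all coordinates other than $\gamma$. There is one user for each line. A user with label $\gamma$ has channel $\mathbf h_\gamma$ to the BSs on its line, and channel $\mathbf 0$ to all other BSs.

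Each point lies on exactly one line of each label. So all BSs see the same multiset of channels: one copy of each $\mathbf h_\gamma$, and zeros for the remaining users.

**Step 2) The equilibrium.** In the profile $\mathbf a$, a user with label $\gamma$ chooses the point of its line with $\mathbf x[\gamma]=0$. The users at BS $\mathbf x$ then have the labels

$$\mathcal S(\mathbf x)=\{\gamma:\mathbf x[\gamma]=0\}.$$

Consider a user with label $\gamma$ at BS $\mathbf x$. If it moves to another point of its line, no other coordinate changes. The users it meets there again have the labels $\mathcal S(\mathbf x)\setminus\gamma$. So the first two arguments of $u$ are unchanged, and by Step 1 the third is unchanged too. Its utility stays the same. If it moves off its line, its utility becomes 0, which is no improvement. Thus $\mathbf a$ is an NE under every local rule.

**Step 3) The equilibrium throughput.** For a uniformly random $\mathbf x$, each label lies in $\mathcal S(\mathbf x)$ independently with probability $1/q$. The probability that some class contributes two or more labels is at most $q\binom{n-1}2q^{-2}\le n^2/q$. By Lemma 6(b) and (c),

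$$R(\mathbf a)/W\le(1+n^3/q)\log\rho+O(1).$$

**Step 4) A better profile.** Send a user with label $(c,l)$ to the unique point of its line whose coordinates sum to $c$ modulo $q$. BS $\mathbf x$ then receives exactly one whole class, namely $c\equiv\sum_\gamma\mathbf x[\gamma]\pmod q$. By Lemma 6(a),

$$\mathrm{OPT}/W\ge(H_n-1)\log\rho-O(1).$$

Taking first $q$ and then $\rho$ large enough proves the theorem. ∎

### B. A Matching Rule

Let every BS continue to transmit with optimal linear precoders, but set its taxes so that

$$u_w^{\rm cap}(i,\mathcal S)=C_w(\mathcal S)-C_w(\mathcal S\setminus i).$$

This is a local rule, and evaluating it takes two concave maximizations over the powers. For $n=1$ we have $C_w=R_w$, so it too generalizes the rule of [1]. For $n\ge2$ it differs from $u^{\rm VCG}$: in Example 1, $C_1(\{0,1\})>\log10=C_1(\{0\})$. By Corollary 1 it is then not truthful.

**Theorem 3.** *Under $u^{\rm cap}$, a pure NE always exists, each BS collects a nonnegative total tax, and*

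$$\mathrm{PoA}_n(u^{\rm cap})\le H_n+7.$$

*Proof:* When one user moves, its utility and $\sum_wC_w(\mathcal N_w(\mathbf a))$ change by the same amount. A maximizer of this sum is therefore a pure NE.

Fix $w$, $\mathcal S$ and $\mathcal O$. Let $X$ attain $C_w(\mathcal S)$, with one stream per user and channel. Deleting the streams of user $i$ leaves a list feasible for $\mathcal S\setminus i$. These streams lie on different channels, so $F$ drops by the sum of their rates $r_x(X)$. Hence

$$\sum_{i\in\mathcal S}u_w^{\rm cap}(i,\mathcal S)\le L(X)\le R_w(\mathcal S).$$

This is the first condition in (3). It also shows that the total tax is nonnegative.

Next let $Y$ attain $C_w(\mathcal O)$. Let $Y_i$ consist of the streams of user $i$, with total power $P_i$, so that $\sum_iP_i\le1$. Put $\Delta_i=C_w(\mathcal S\cup i)-C_w(\mathcal S)$. The list $(1-P_i/2)X+\frac12Y_i$ is feasible for $\mathcal S\cup i$. By Lemma 2(a) and (d),

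$$\begin{aligned}\Delta_i&\ge\big[F(X+\tfrac12Y_i)-F(X)\big]+\big[F((1-P_i/2)X)-F(X)\big]\\&\ge F(X+\tfrac12Y_i)-F(X)-P_iD(X).\end{aligned}$$

Summing over $i\in\mathcal O$ and using Lemma 2(a) again gives

$$J\triangleq F(X+\tfrac12Y)-F(X)\le\sum_{i\in\mathcal O\setminus\mathcal S}\Delta_i+D(X).$$

By Lemma 2(d) and (e),

$$F(Y)\le F(\tfrac12Y)+D(\tfrac12Y)\le F(X+\tfrac12Y)+D(X+\tfrac12Y)\le F(X)+D(X)+2J.$$

We also have $D(X)\le L(X)\le R_w(\mathcal S)$. With Lemma 3(b), these inequalities yield

$$R_w(\mathcal O)\le F(Y)\le(H_n+e+2)R_w(\mathcal S)+2\sum_{i\in\mathcal O\setminus\mathcal S}\Delta_i.$$

Lemma 1 now bounds the PoA by $H_n+e+4<H_n+7$. ∎

## V. Discussions and Extensions

The growth of the PoA with $n$ comes from linear precoding. It disappears if the BSs operate at capacity.

**Proposition 1.** *Suppose that every BS uses dirty paper coding, so that its throughput is $C_w$, and charges the corresponding VCG taxes. Then the PoA is at most 3 for every $n$.*

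*Proof:* The utilities are $u^{\rm cap}$. In the notation of the proof of Theorem 3, the list $(1-P_i)X+Y_i$ is feasible for $\mathcal S\cup i$. By Lemma 2(a) and (c), $\Delta_i\ge F(X+Y_i)-F(X)-P_iF(X)$. Summing gives $C_w(\mathcal O)\le2C_w(\mathcal S)+\sum_{i\in\mathcal O\setminus\mathcal S}\Delta_i$. The utilities at BS $w$ sum to at most $R_w(\mathcal S)\le C_w(\mathcal S)$. The proof of Lemma 1 now applies with $C_w$ in place of $R_w$. ∎

A loss linear in $n$ under the VCG taxes needs only polynomial SNR. With $\rho=(2n)^4$ and $\eta\to0$, inequalities (6) and (7) give a ratio of at least $n/4+1$ in the limit. These equilibria are strict, so they persist under small perturbations of the channels.

The network of Theorem 2 is exponentially large, and its equilibrium is not strict. For mixed equilibria a small network suffices. Take $q$ BSs and one user per label $\gamma$, with channel $\mathbf h_\gamma$ to every BS. By symmetry, independent uniform choices form a mixed NE under every local rule. Each BS then receives each label independently with probability $1/q$, so the estimate in Step 3 holds in expectation. Assigning one class to each BS gives the estimate in Step 4. With $q=n^4$, the ratio is at least $H_n-1-o(1)$ at sufficiently high SNR, using fewer than $n^5$ users. By Lemma 1, our upper bounds also cover mixed equilibria.

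Theorem 2 remains valid if the BSs use suboptimal linear precoders, as long as the net utilities have the form in Definition 1, since the equilibrium throughput can only fall. Corollary 1 does require optimal precoders. We do not know whether a truthful per-cell mechanism that deliberately gives up sum rate can achieve a logarithmic PoA. Rules that depend on the identities of users or BSs are also outside our results.

## VI. Conclusion

The factor-2 guarantee of Hong and Garcia does not extend to multi-antenna BSs with linear precoding. For $n$-antenna BSs on disjoint bands serving single-antenna users, their taxes have price of anarchy $n/2+O(\log n)$. The best local rule in the sense of Definition 1 has price of anarchy $\ln n+O(1)$. With sum-rate optimal precoders, this improvement is possible only by giving up truthfulness within the cells.

## VII. Appendix

### A. Proof of Lemma 2

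(a) If $Y$ is a single stream, the claim follows from (4), since inversion reverses the order on positive definite matrices. For general $Y$, add its streams one at a time. The two consequences follow by telescoping.

(b) Merging $x$ and $x'$ changes neither the matrices $\mathbf A_X^k$ nor the rates of the other streams. By (a), the merged stream has rate

$$F(X)-F(X-x-x')=r_x(X)+r_{x'}(X-x)\ge r_x(X)+r_{x'}(X).$$

(c) Let $s_x=\mathbf v_x^\dagger(\mathbf I+\mathbf A^k_{X-x})^{-1}\mathbf v_x$ be the SINR of $x$ in $X$. Its SINR in $tX$ is $t\,\mathbf v_x^\dagger(\mathbf I+t\mathbf A^k_{X-x})^{-1}\mathbf v_x$, which lies between $ts_x$ and $s_x$. The bounds on $L$ follow from $\log(1+ts)\ge t\log(1+s)$. Applying this inequality to the eigenvalues of the matrices $\mathbf A_X^k$ gives the bound on $F$.

(d) Summing over these eigenvalues $\lambda$, for every $t\ge 0$ we have

$$F(tX)-F(X)=\sum_\lambda\log\Big(1+(t-1)\frac\lambda{1+\lambda}\Big),\qquad D(X)=\sum_\lambda\frac\lambda{1+\lambda}.$$

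Now use $\log(1+z)\le z$ for $z\ge0$, and $\log(1-z)\ge-2z$ for $0\le z\le\frac12$.

(e) The Sherman–Morrison formula gives $\mathbf v_x^\dagger(\mathbf I+\mathbf A_X^k)^{-1}\mathbf v_x=s_x/(1+s_x)\le\log(1+s_x)$. Summing over $x$ yields $D(X)\le L(X)$. Adding streams does not decrease any of the ordered eigenvalues. Both $\lambda/(1+\lambda)$ and $\log(1+\lambda)-\lambda/(1+\lambda)$ are nondecreasing for $\lambda\ge0$, so neither $D$ nor $F-D$ decreases. ∎

### B. Proof of Lemma 3

(a) Treat each channel separately, and omit those with zero total power. Let the streams on a channel have channel vectors $\mathbf h_j$ and powers $p_j$, with sum $P>0$. By the Cauchy–Binet formula,

$$\det\Big(\mathbf I+\sum_jp_j\mathbf h_j\mathbf h_j^\dagger\Big)=\sum_{l=0}^nE_l,\qquad E_l=\sum_{|\mathcal J|=l}\Big(\prod_{j\in\mathcal J}p_j\Big)\det\big[\mathbf h_j^\dagger\mathbf h_{j'}\big]_{j,j'\in\mathcal J}\ \ge0.$$

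As in [11], draw $n$ indices independently, choosing $j$ with probability $p_j/P$. Give each drawn stream power $eP/n$. A repeated vector makes a Gram determinant vanish, so the channel vectors of any $l$ of the draws have expected Gram determinant $l!\,E_l/P^l$. Applying the same expansion to the drawn list $Y^k$ gives

$$\mathbb E\det(\mathbf I+\mathbf A_Y^k)=\sum_{l=0}^n\binom nl\,l!\,\Big(\frac en\Big)^lE_l\ \ge\ \sum_{l=0}^nE_l,$$

because $\binom nl\ge(n/l)^l$ and $l!\ge(l/e)^l$ for $l\ge 1$. Some outcome of the draws is at least as good as the expectation.

(b) The first inequality follows from $L\le F$. For the second, assume that $\mathcal S$ is nonempty. Apply (a) to a list attaining $C_w(\mathcal S)$, and let $Z_n=e^{-1}Y$. Pad $Z_n$ with streams of zero power until it has exactly $n$ streams per channel. It is feasible for $\mathcal S$. By Lemma 2(d) and (e),

$$C_w(\mathcal S)\le F(eZ_n)\le F(Z_n)+(e-1)R_w(\mathcal S).$$

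For $m=n,\dots,1$, obtain $Z_{m-1}$ from $Z_m$ by deleting a stream of smallest rate on every channel. By (4),

$$F(Z_m)-F(Z_{m-1})\le L(Z_m)/m\le R_w(\mathcal S)/m.$$

Since $F(Z_0)=0$, summing gives $F(Z_n)\le H_nR_w(\mathcal S)$. ∎

### C. Proof of Lemma 6

(a) Fix the class $c$, and put $\kappa=(2nq^{2n})^{-1/2}$. Give member $l$ the beamformer

$$\mathbf b_l=\kappa\,\rho^{1/(2l)}\boldsymbol\Lambda^{-1}(\mathbf e_l-c^{l-1}\mathbf e_1).$$

Then $\|\mathbf b_l\|^2=\kappa^2(1+c^{2l-2}\rho^{1/l-1})\le1/n$, so the power constraint holds. For $l,l'\ge2$,

$$\mathbf h_{c,l'}^\dagger\mathbf b_l=\kappa\rho^{1/(2l)}\,\mathbf z_{c,l'}^\dagger(\mathbf e_l-c^{l-1}\mathbf e_1)=\begin{cases}\kappa\delta\rho^{1/(2l)},&l'=l,\\0,&l'\ne l.\end{cases}$$

The sum rate is $\sum_{l=2}^n\log(1+\kappa^2\delta^2\rho^{1/l})\ge(H_n-1)\log\rho-O(1)$.

(b) Let $B=\max_\gamma\|\mathbf z_\gamma\|\ge1$. By (GP) and compactness, there is $\sigma\in(0,1]$ with the following property. If $t\le n$ and $\mathbf y$ is supported on the first $t$ coordinates, then among any $t$ labels from distinct classes, some label $\gamma$ has $|\mathbf z_\gamma^\dagger\mathbf y|\ge\sigma\|\mathbf y\|$. Put $\theta=\sigma/(4B)\le1/4$. These constants do not depend on $\rho$.

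Take any feasible beamformers $\{\mathbf b_\gamma\}_{\gamma\in\mathcal S}$, not all zero, and put $\mathbf y_\gamma=\boldsymbol\Lambda\mathbf b_\gamma$. User $\gamma'$ receives the beam of user $\gamma$ with amplitude $\mathbf z_{\gamma'}^\dagger\mathbf y_\gamma$. Let $\mathbf y=\mathbf y_{\gamma_0}$ have the largest norm among these vectors. Then every user's signal power is at most $B^2\|\mathbf y\|^2$.

Write $\mathbf y_{>t}$ for the part of $\mathbf y$ in the coordinates above $t$. Let $t\in\{1,\dots,n\}$ be the smallest index with $\|\mathbf y_{>t}\|\le\theta\|\mathbf y\|$. By minimality, or because $\theta<1$ if $t=1$, we have

$$\theta\|\mathbf y\|<\|\mathbf y_{>t-1}\|\le\rho^{1/(2t)}\|\mathbf b_{\gamma_0}\|\le\rho^{1/(2t)}.$$

So every user has rate at most

$$\log\big(1+B^2\theta^{-2}\rho^{1/t}\big)\le\tfrac1t\log\rho+O(1).\tag{9}$$

Now apply the defining property of $\sigma$ to $\mathbf y-\mathbf y_{>t}$. Among any $t$ members of $\mathcal S$, some $\gamma$ satisfies

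$$|\mathbf z_\gamma^\dagger\mathbf y|\ge\sigma(1-\theta)\|\mathbf y\|-B\theta\|\mathbf y\|\ge\tfrac12\sigma\|\mathbf y\|.$$

Hence at most $t-1$ members of $\mathcal S$ have $|\mathbf z_\gamma^\dagger\mathbf y|<\frac12\sigma\|\mathbf y\|$. Together with $\gamma_0$ they number at most $t$, and by (9) their total rate is at most $\log\rho+O(1)$.

Every remaining user receives interference power at least $\sigma^2\|\mathbf y\|^2/4$ from the beam of $\gamma_0$. Its SINR is therefore at most $4B^2/\sigma^2$. There are at most $q$ such users, so their total rate is $O(1)$.

(c) Split $\mathcal S$ into $n-1$ parts according to the value of $l$. Each part satisfies (b), and $R_0$ is subadditive. ∎

## References

[1] M. Hong and A. Garcia, "Mechanism design for base station association and resource allocation in downlink OFDMA network," arXiv:1204.6105, 2012.

[2] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *Proc. IEEE FOCS*, 2002.

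[3] K. K. Thekumparampil, A. Thangaraj, and R. Vaze, "Sub-modularity of waterfilling with applications to online basestation allocation," arXiv:1402.4892, 2014.

[4] M. Hong and Z.-Q. Luo, "Distributed linear precoder optimization and base station selection for an uplink heterogeneous network," arXiv:1205.0181, 2012.

[5] K. Shen and W. Yu, "Distributed pricing-based user association for downlink heterogeneous cellular networks," arXiv:1407.4694, 2014.

[6] D. Bethanabhotla, O. Bursalioglu, H. Papadopoulos, and G. Caire, "Optimal user-cell association for massive MIMO wireless networks," arXiv:1407.6731, 2014.

[7] J. Lee and N. Jindal, "High SNR analysis for MIMO broadcast channels: Dirty paper coding vs. linear precoding," arXiv:cs/0612007, 2006.

[8] Z. Li, S. Yang, and S. Shamai, "On linearly precoded rate splitting for Gaussian MIMO broadcast channels," arXiv:1808.01810, 2018.

[9] D. Paccagnan, R. Chandan, and J. R. Marden, "Utility design for distributed resource allocation – Part I: Characterizing and optimizing the exact price of anarchy," arXiv:1807.01333, 2018.

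[10] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, vol. 62, no. 5, 2015.

[11] A. Nikolov, "Randomized rounding for the largest simplex problem," in *Proc. ACM STOC*, 2015.

[12] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Operations Research*, vol. 60, no. 1, 2012.

[13] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

[14] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink–downlink duality," *IEEE Transactions on Information Theory*, vol. 49, no. 8, 2003.

[15] M. Schubert and H. Boche, "Solution of the multiuser downlink beamforming problem with individual SINR constraints," *IEEE Transactions on Vehicular Technology*, vol. 53, no. 1, 2004.

[16] B. Holmström, "Groves' scheme on restricted domains," *Econometrica*, vol. 47, no. 5, 1979.

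[17] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, no. 2, 2002.
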